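# Switching Time Optimization and Strong Local Optimality of Regular Bang-Singular Controls

Claude

*Autonomous unpublished manuscript*

**Abstract** Once the singular control has been replaced by a feedback, the switching times of a bang-singular control can be optimized in finite dimensions. We determine when the second-order sufficient conditions (SSC) for this induced problem imply local optimality among all admissible controls. We treat regular normal extremals of smooth control-affine Mayer problems with any finite number of arcs. Regularity requires simple switchings, strict sign conditions, singular arcs of order one with interior control values, and commutation of control fields whose switching functions vanish together. It also restricts singular arcs at the endpoints.

Suppose that SSC hold and that the feedback is consistent with the singular control law, as it is when obtained by eliminating the adjoint. Then the extremal is either a strict strong local minimizer or can be improved by inserting one short arc. Both cases occur, and a conjugate time test separates them. Under a linear independence condition, this test needs only first-order derivatives of the state with respect to the switching times. If consistency fails on an arc with one singular component, no fixed number of inserted arcs suffices in general. For scalar controls, an adjoint-dependent induced problem restores the alternative without any feedback assumption.

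**Keywords** Bang-singular control · Induced optimization problem · Second-order conditions · Strong local optimality · Conjugate times

## 1 Introduction

For bang-bang controls, local optimality can be certified in finite dimensions. Agrachev et al. [2] and Osmolovskii/Maurer [3] showed that strict sign conditions, together with second-order sufficient conditions (SSC) for the optimization of the switching times, imply strong local optimality. Vossen [1] extended this *induced optimization problem* to controls with singular arcs in feedback form. He proved that its Hessian can be computed from first-order variational derivatives of the state. Related algorithms are due to Aghaee/Hager [4] and Hager [5]. The test in [1] compares only controls of the same structure, and the question of what it implies for arbitrary controls is left open there.

The known sufficient conditions for bang-singular controls require coercivity of an infinite-dimensional quadratic form. Aronna et al. [6] obtain a Pontryagin minimum for scalar controls. Poggiolini/Stefani obtain strong minima for the structures bang-singular-bang [7] and bang-bang-singular [8, 9]. Agrachev/Beschastnyi [10] develop a general index theory. Agrachev/Motta [11] treat concatenations of arcs satisfying the strong Legendre condition, which excludes singular arcs. To our knowledge, the relation between these conditions and the induced problem with a singular feedback has not been determined.

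We determine it for the regular extremals defined in Sect. 2. The answer depends on the first derivative of the feedback. We call a feedback *consistent* if it agrees to first order with the singular control law. The usual elimination of the adjoint produces such feedbacks.

1. For a consistent feedback, SSC imply that the extremal is either a strong local minimizer with quadratic growth or can be improved by **one** inserted arc. The first case holds exactly when there is no conjugate time (Theorem 5.1). The second case does occur, so SSC alone are not sufficient (Sect. 7.1).
2. If the feedback is inconsistent on an arc with one singular component, then for every $N$ there is a problem with the same dynamics in which a nonoptimal extremal satisfies SSC and withstands $N$ inserted arcs (Theorem 6.1).
3. For scalar controls, one inserted arc is decisive for every regular extremal satisfying SSC in an extended induced problem. There the singular control depends on an auxiliary adjoint, which is restarted after the insertion (Theorem 6.2).

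The main step is an explicit orthogonal splitting of the second variation. One summand is the Hessian of the induced problem. The other is a classical Dirichlet form that does not involve the endpoint functions.

For a scalar control, and under a linear independence condition, the conjugate time test asks whether the derivative of the state with respect to the entry time becomes parallel to the control field again. For a single time-optimal singular arc in $\mathbb R^3$, this collinearity test is due to Bonnard/Kupka [12]; see also [13]. Here it turns out to be exactly the information that the induced problem lacks for a whole concatenation.

Section 4 adapts known techniques to our setting: Goh's transformation [14] in its nonlinear form (see, e.g., [15]), the weak limit argument of [6], and the switching term of Milyutin/Osmolovskii [16]. We also use Hestenes' theory of Legendre forms [17] and the classical idea of broken extremals. Insertion of arcs on the basis of first-order information is used numerically in [18].

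Sections 2 and 3 give the assumptions and definitions. Section 4 studies the second variation, and Sect. 5 proves the main result. Section 6 deals with controls that lack a consistent feedback. Section 7 contains a counterexample and revisits the two examples of [1].

## 2 Statement of the Problem and Regular Extremals

With $x(t)\in\mathbb R^n$, $x_b=(x_0,x_f)=(x(0),x(t_f))$ and $\phi$ taking values in $\mathbb R^r$, consider

$$
\begin{aligned}
\min\quad & g(x_b),\\
\text{s.t.}\quad & \dot x=f(t,x,u)=f_0(t,x)+\sum_{k=1}^m u_kf_k(t,x),\qquad \phi(x_b)=0,\\
& u(t)\in U=\prod_{k=1}^m[u_k^{\min},u_k^{\max}].
\end{aligned}\tag{1}
$$

All data are $C^\infty$, and $u_k^{\min}<u_k^{\max}$. The final time is fixed; see Remark 3.1 for free final time.

Put $H=\lambda f$, $\sigma_k=\lambda f_k$ and $l=g+\rho\phi$, with row vectors $\lambda$ and $\rho$. We regard $\sigma$ as a column. Throughout, $\hat{\mathcal T}=(\hat x,\hat u)$ is an admissible pair satisfying the minimum principle in normal form:

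$$
\dot\lambda=-H_x,\qquad \lambda(0)=-l_{x_0},\qquad \lambda(t_f)=l_{x_f},\qquad
\sigma_k(t)(u_k-\hat u_k(t))\ge0\quad\forall u\in U .
$$

Functions without arguments are evaluated along this extremal.

**Definition 2.1** $\hat{\mathcal T}$ is a *strong local minimizer with quadratic growth* if there are $c,\varepsilon>0$ such that every admissible pair with $\|x-\hat x\|_\infty<\varepsilon$ satisfies

$$
g(x_b)\ge g(\hat x_b)+c\,|x(0)-\hat x(0)|^2+c\int_0^{t_f}\Big|\int_0^t(u-\hat u)\,ds\Big|^2dt .
$$

With $[X,Y]=Y_xX-X_xY$, define

$$
P_k=\partial_tf_k+[f(t,\cdot,\hat u(t)),f_k],\qquad \pi_k=\lambda P_k,\qquad R_{kj}=-\lambda[f_j,P_k].
$$

Thus $\dot\sigma_k=\pi_k$. We call the extremal *regular* if the following five assumptions hold.

**Assumption 2.1** There are times $0=\hat t_0<\dots<\hat t_{d+1}=t_f$ and index sets $S_i$ such that $\hat u$ is smooth on each $J_i=[\hat t_{i-1},\hat t_i]$, with one-sided limits at the ends. On $J_i$, the components $k\in S_i$ lie strictly between their bounds, and the others are constant at a bound. At each $\hat t_i$, $1\le i\le d$, exactly one component $k(i)$ changes its mode (lower bound, upper bound or singular).

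If $\hat u_{k(i)}$ passes from one bound to the other, we call $\hat t_i$ a *bang-bang time* and write $i\in\mathcal B$. Otherwise $\hat t_i$ is a *junction*. The jump of a function at $\hat t_i$ is denoted by $[\,\cdot\,]^i$. Components that remain singular may also jump.

**Assumption 2.2** The zero set $\Theta_k$ of $\sigma_k$ consists of the closed singular arcs and the bang-bang times of $\hat u_k$. At these bang-bang times, $\dot\sigma_k\ne0$.

**Assumption 2.3** If $t\in\Theta_k\cap\Theta_j$, then $[f_k,f_j]=0$ in a neighborhood of $(t,\hat x(t))$.

**Assumption 2.4** On $J_i$, the vectors $f_k$, $k\in S_i$, are linearly independent, and $(R_{kj})_{k,j\in S_i}$ is positive definite.

**Assumption 2.5** $S_1=\emptyset$. For $k\in S_{d+1}$, we have $g_{x_f}f_k(t_f,x_f)=0$ and $\phi_{x_f}f_k(t_f,x_f)=0$ for all $x_b$ near $\hat x_b$.

Assumption 2.3 is void for scalar controls, and also whenever no two switching functions have a common zero. By the Jacobi identity, it makes the matrix in Assumption 2.4 symmetric. Positivity of this matrix is the strict generalized Legendre-Clebsch condition. Assumption 2.5 holds if the first and last arcs are bang arcs. Its invariance condition also appears in [8].

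Let $V_k$ be the closed $\delta$-neighborhood of $\Theta_k$ in $[0,t_f]$. We fix $\delta<\frac13\min|J_i|$ so small that $[f_k,f_j]=0$ near $(t,\hat x(t))$ for all $t\in V_k\cap V_j$. Near a time in $V_k$, each $\hat u_j$ is either constant or multiplies a vanishing bracket in $P_k$. Hence $P_k$ is smooth near the graph of $\hat x$ over $V_k$. There,

$$
\ddot\sigma_k=\chi_k,\qquad \chi_k(t,x,\lambda,u):=\lambda\big(\partial_tP_k+[f(t,\cdot,u),P_k]\big),\qquad \partial\chi_k/\partial u_j=-R_{kj}.
$$

**Lemma 2.1** *Let $e\in\mathbb R^m$ be supported on $(S_i\cap S_{i+1})\cup\{k(i)\}$. Then $e$ is a multiple of $[\hat u]^i$ if and only if $(R(\hat t_i)e)_k=0$ for all $k\in S_i\cap S_{i+1}$.*

*Proof* By Assumption 2.4, these equations have a one-dimensional solution space. It contains $[\hat u]^i\neq0$, because $\chi_k=0$ on both sides of $\hat t_i$. □

We write $A=f_x$, $B=(f_1,\dots,f_m)$ and $P=(P_1,\dots,P_m)=\dot B-AB$. For a function $\varphi(t,x,\lambda)$, let $D\varphi$ be its differential in $(x,\lambda)$, and let $\vec\varphi=(\varphi_\lambda,-\varphi_x)$. In $D\chi_k$ and $\vec\chi_k$, the control is frozen at $\hat u(t)$. For $\zeta=(\bar x,\bar\lambda)$ put

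$$
\nabla\zeta=\big(\dot{\bar x}-A\bar x,\ \dot{\bar\lambda}+\bar\lambda A+\bar x^TH_{xx}\big).
$$

Direct differentiation gives, on $V_k$,

$$
\nabla\vec\sigma_k=\vec\pi_k,\qquad \nabla\vec\pi_k=\vec\chi_k,\qquad
D\sigma_j\,\vec\pi_k=R_{kj},\qquad D\sigma_j\,\vec\sigma_k=-\lambda[f_j,f_k]. \tag{2}
$$

The first identity holds on all of $[0,t_f]$. Moreover, $\nabla\zeta=v_k\vec\sigma_k$ implies

$$
\frac d{dt}(D\sigma_k\,\zeta)=D\pi_k\,\zeta,\qquad \frac d{dt}(D\pi_k\,\zeta)=D\chi_k\,\zeta-R_{kk}v_k. \tag{3}
$$

From now on the extremal is assumed to be regular.

## 3 Induced Optimization Problem

### 3.1 Feedbacks and Inserted Arcs

A *feedback* consists of smooth functions $u^i(t,x)$, defined near the graph of $\hat x$ over $J_i$, such that $u^i(t,\hat x(t))=\hat u(t)$ and $u^i_k$ is constant for $k\notin S_i$. We put $K(t)=u^i_x(t,\hat x(t))$ on $J_i$.

For $z=(x_0,t_1,\dots,t_d)$ near $\hat z$, let $x(\cdot,z)$ start at $x_0$ and use $u^i$ on $[t_{i-1},t_i]$. The induced problem of [1] is

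$$
\min\ G(z)=g(x_0,x(t_f,z))\qquad\text{s.t.}\qquad \Phi(z)=\phi(x_0,x(t_f,z))=0 .
$$

Its Lagrangian $\mathcal L=G+\rho\Phi$ is stationary at $\hat z$; see [1] or Lemma 4.2 below. Its SSC are

$$
\operatorname{rank}\Phi_z(\hat z)=r,\qquad \bar z^T\mathcal L_{zz}(\hat z)\bar z>0\quad\forall\bar z\in\ker\Phi_z(\hat z)\setminus\{0\}. \tag{4}
$$

The variational derivative $x_{t_i}=\partial x/\partial t_i$ vanishes before $\hat t_i$. Afterwards it solves

$$
\dot{\bar x}=(A+BK)\bar x,\qquad \bar x(\hat t_i^+)=-B[\hat u]^i. \tag{5}
$$

**Definition 3.1** A trajectory *with $N$ inserted arcs* follows the above law for some $z$, except on at most $N$ intervals, where its control is arbitrary in $U$. We say that $\hat{\mathcal T}$ *can be improved by $N$ inserted arcs* if there are admissible trajectories of this kind with cost below $g(\hat x_b)$, with $z\to\hat z$, and with the lengths of the intervals tending to zero.

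### 3.2 Consistent Feedbacks and Conjugate Times

Every extremal has the trivial feedback $u^i(t,x)=\hat u(t)$. The next definition singles out feedbacks that also describe neighboring singular extremals. For $k\in S_i$, put $E_k(t,x,\lambda)=\chi_k(t,x,\lambda,u^i(t,x))$.

**Definition 3.2** The feedback is *consistent at* $t\in J_i$ if there are numbers $a_{kj}(t)$, $b_{kj}(t)$ such that

$$
DE_k=\sum_{j\in S_i}\big(a_{kj}D\sigma_j+b_{kj}D\pi_j\big),\qquad k\in S_i. \tag{6}
$$

It is *consistent* if this holds on every $J_i$.

By (2) and Assumption 2.4, the differentials on the right are linearly independent. Thus $a$ and $b$ are unique and smooth on $J_i$. We extend them by zeros to $m\times m$ matrices.

Suppose that $u^i$ is obtained by solving $\ddot\sigma_k=0$ and eliminating $\lambda$ by means of $\sigma_k=\dot\sigma_k=0$, $k\in S_i$, as in [1, Sect. 3.1]. Then each $E_k$ vanishes on the manifold defined by the latter equations, so (6) holds.

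Let the feedback be consistent. Since $DE_k=D\chi_k-(RK)_k\,dx$, equations (2) and (6) yield

$$
\nabla\sum_k(\eta_k\vec\pi_k+\alpha_k\vec\sigma_k)
=\sum_k(\dot\eta+\alpha+b^T\eta)_k\,\vec\pi_k+\sum_k(\dot\alpha+a^T\eta)_k\,\vec\sigma_k-(0,\eta^TRK) \tag{7}
$$

for all functions $\eta,\alpha$ whose $k$th components vanish on the bang arcs of $\hat u_k$. For such functions we consider the system

$$
\dot\eta=-\alpha-b^T\eta,\qquad \dot\alpha=-a^T\eta+K(P\eta+B\alpha). \tag{8}
$$

**Definition 3.3** A time $\tau\in(0,t_f]$ is *conjugate* if (8) has a nonzero piecewise smooth solution on $[0,\tau]$ with the following properties: $\eta$ is continuous, $\eta(\tau)=0$, and $\alpha$ jumps only at switching times $\hat t_i<\tau$, by multiples of $[\hat u]^i$.

In the following situation, the coefficients $a$ and $b$ need not be computed.

**Proposition 3.1** *Let the feedback be consistent. Suppose that on each $J_i$ the vectors $f_k,P_k$, $k\in S_i$, are linearly independent, and denote their span by $\Delta(t)$. Then $\tau\in(\hat t_{j-1},\hat t_j]$ is conjugate if and only if there are numbers $\bar t_i$, indexed by the junctions before $\tau$ and not all zero, such that $\bar x=\sum\bar t_ix_{t_i}$ satisfies*

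$$
\bar x(t)\in\Delta(t)\ \text{ for a.e. }t<\tau,\qquad \bar x(\tau^-)\in\operatorname{span}\{f_k(\tau):k\in S_j\}.
$$

*In particular, for $m=1$ there is no conjugate time if and only if, on every singular arc $[\hat t_i,\hat t_{i+1}]$,*

$$
x_{t_i}(t)\ \text{ and }\ f_1(t)\ \text{ are linearly independent for }\ \hat t_i<t\le\hat t_{i+1}. \tag{9}
$$

*Proof* Write $\bar x=P\eta+B\alpha$. By the state component of (7), the differential equation in (5) is equivalent to (8). The jump condition $[\bar x]^i=-\bar t_iB[\hat u]^i$ at a junction is equivalent to $[\eta]^i=0$ and $[\alpha]^i=-\bar t_i[\hat u]^i$. At a bang-bang time, $\alpha_{k(i)}=0$ on both sides, so Definition 3.3 allows no jump. This proves the first claim.

If $m=1$, a nonzero solution starts at an entry time, and its component $\eta$ must vanish again by the end of that singular arc. This gives (9). □

**Remark 3.1** A free final time is handled by rescaling time to $[0,1]$ and adding $t_f$ as a constant state. Conditions (4) and (9) are invariant under this change. The functions $\sigma_k,\pi_k,E_k$ are multiplied by powers of $t_f$. Since they vanish along the singular arc, (6) also holds for their partial time derivatives, so consistency is preserved. Definition 2.1 then refers to the rescaled problem.

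## 4 Second Variation of the Control Problem

This section does not require consistency.

### 4.1 Expansion of the Lagrangian

Let $\mathcal W$ be the Hilbert space of pairs $w=(\bar x_0,y)\in\mathbb R^n\times L^2(0,t_f;\mathbb R^m)$ such that $y_k$ is constant on each component of $[0,t_f]\setminus V_k$ and zero on the first one. The function $y$ stands for the primitive of a control variation. Define

$$
\bar x=\bar\xi+By,\qquad \dot{\bar\xi}=A\bar\xi-Py,\qquad \bar\xi(0)=\bar x_0. \tag{10}
$$

Then $\dot{\bar x}=A\bar x+B\dot y$ in the sense of distributions. We also put

$$
\bar x_b=\Big(\bar x_0,\ \bar\xi(t_f)+\sum_{k\notin S_{d+1}}f_k(t_f)y_k(t_f)\Big).
$$

This is a bounded linear function of $w$. By Assumption 2.5, $\phi'$ annihilates the omitted terms.

Elements with Lipschitz $y$ are dense in $\mathcal W$. For these, with $v=\dot y$, the classical second variation is

$$
\Omega(w)=l''\big(\bar x(0),\bar x(t_f)\big)^2+\int_0^{t_f}\big(\bar x^TH_{xx}\bar x+2v^T\sigma_x\bar x\big)dt .
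$$

To a solution $(x,u)$ of the state equation with $u(t)\in U$ we associate

$$
v=u-\hat u,\quad y_k(t)=\int_0^t1_{V_k}v_k,\quad w=(x(0)-\hat x(0),y),\quad s=\int_0^{t_f}\sigma^Tv\,dt\ge0,\quad \gamma^2=\|w\|^2+s .
$$

**Lemma 4.1** (a) *$\Omega$ extends to a bounded quadratic form on $\mathcal W$, and $\Omega(w)-\int y^TRy\,dt$ is weakly sequentially continuous.*

(b) *As $\|x-\hat x\|_\infty\to0$, we have $\gamma\to0$ and*

$$
l(x_b)-l(\hat x_b)=s+\tfrac12\Omega(w)+o(\gamma^2),\qquad \phi(x_b)=\phi'\bar x_b+o(\gamma),\qquad \|x-\hat x-\bar x\|_2=o(\gamma).
$$

*Proof* *Step 1.* Let $v$ be bounded with $v_k=0$ outside $V_k$, and let $|\bar x_0|+\|y\|_\infty$ be small. The control bounds play no role in this step.

On each component $I$ of $V_k$, put $\tilde y_k=y_k-y_k(\min I)$. Put $\tilde y_k=0$ outside $V_k$. If $t_f\notin I$, let $h_I$ be the increment of $y_k$ over $I$. Both $h=(h_I)$ and $y-\tilde y$ are determined by the constant values of the $y_k$ outside $V_k$. They are therefore bounded linear functions of $w$ of finite rank.

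Let $\Psi(t,\cdot,y)$ be the time-one map of the field $\sum y_kf_k(t,\cdot)$, and define $\xi$ by $x=\Psi(t,\xi,\tilde y)$. The fields $f_k$ with $t\in V_k$ commute, so $\Psi_{y_k}=f_k(t,\Psi)$ for these $k$. Hence $v$ cancels from the equation for $\xi$:

$$
\dot\xi=\Psi_\xi^{-1}\big(f(t,\Psi,\hat u)-\Psi_t\big)
=f-\sum_k\tilde y_kP_k-\frac12\sum_{k,j}\tilde y_k\tilde y_j[f_j,P_k]+O(|\tilde y|^3). \tag{11}
$$

The fields on the right are evaluated at $(t,\xi)$, with control $\hat u(t)$. At the right end of a component $I\not\ni t_f$ of $V_k$, the state $\xi$ jumps to $\exp(h_If_k)\xi$. By Assumption 2.5, we may replace $x(t_f)$ by $\xi(t_f)$ in $g$ and $\phi$.

Taylor's formula and Gronwall's inequality now express $\xi(t)-\hat x(t)$ as the sum of a bounded linear and a bounded quadratic function of $(\bar x_0,h,\tilde y)$, where $\tilde y$ carries the $L^2$ norm. The remainder is $O((|\bar x_0|+\|y\|_\infty)\|w\|^2)$, uniformly in $t$. The same holds for $l$ and $\phi$.

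By (11), the quadratic part of $l$ contains the term $\frac12\int\tilde y^TR\tilde y\,dt$. Every other term has a factor that depends compactly on $w$, namely $\bar x_0$, $h$ or the linear part of $\xi$. Replacing $(\bar x_0,v)$ by $\theta(\bar x_0,v)$ and letting $\theta\to0$ identifies the linear and quadratic parts of $l$ with $s$ and $\frac12\Omega(w)$. This proves (a).

In the same way, the linear parts of $\phi$ and $x$ are $\phi'\bar x_b$ and $\bar x$. Since $x=\xi+B\tilde y+O(|\tilde y|^2+|\tilde y||\xi-\hat x|)$, all three expansions hold for the present $v$.

*Step 2.* Let $\|x-\hat x\|_\infty\to0$ with $u(t)\in U$. By the state equation, every weak* limit $v^\infty$ of $v$ satisfies $Bv^\infty=0$. Hence $\sum\sigma_kv_k^\infty=0$. All summands are nonnegative, so the bang components of $v^\infty$ vanish. The singular components then vanish by linear independence. Thus $v\to0$ weakly*, which gives $\|y\|_\infty\to0$ and $s\to0$.

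*Step 3.* Put $v_k''=(1-1_{V_k})v_k$. Since $|\sigma_k|$ is bounded away from zero outside $V_k$, we have $\|v''\|_1\le Cs$. Let $x'$ be the trajectory with initial value $x(0)$ and control $u-v''$. Then $\|x-x'\|_\infty\le Cs$ and

$$
l(x_b)-l(x_b')=\int_0^{t_f}\sum_k\lambda'f_k(t,x')v_k''\,dt+O(s^2),
$$

where $\lambda'$ is the adjoint along $x'$ with final value $l_{x_f}(x_b')$. By Step 2, $\lambda'\to\lambda$ uniformly. The difference is therefore $\int\sigma^Tv''dt+o(s)$. Applying Step 1 to $x'$ completes the proof. □

We also need a Green identity. Let $w,w'\in\mathcal W$ be Lipschitz, and let $\zeta=(\bar x,\bar\lambda)$ satisfy $\nabla\zeta=\sum_kv_k\vec\sigma_k-(0,\mu)$ for a bounded row vector function $\mu$. Differentiating $\bar\lambda\bar x'$ gives

$$
\Omega(w,w')=l''\big((\bar x(0),\bar x(t_f)),(\bar x'(0),\bar x'(t_f))\big)-\bar\lambda\bar x'\Big|_0^{t_f}+\int_0^{t_f}\big(v'^TD\sigma\,\zeta-\mu\bar x'\big)dt. \tag{12}
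$$

By (2), the function $\zeta-\sum y_k\vec\sigma_k$ depends continuously, in the uniform norm, on $y\in L^2$ and on $\zeta(0)$. So (12) extends to non-Lipschitz $w$ if $y$ is constant near $t_f$, or if $\bar x'$ vanishes near $t_f$.

### 4.2 Critical Directions

Let $\mathcal X\subset\mathcal W$ be defined like $\mathcal W$, with $\Theta_k$ in place of $V_k$. On $\mathcal X$ put

$$
Q(w)=\Omega(w)+\sum_{i\in\mathcal B}\frac{|\dot\sigma_{k(i)}(\hat t_i)|}{|[\hat u_{k(i)}]^i|}\big([y_{k(i)}]^i\big)^2,
\qquad \mathcal C=\{w\in\mathcal X:\phi'\bar x_b=0\}.
$$

By Lemma 4.1(a) and Assumption 2.4, $Q$ is a *Legendre form* on $\mathcal X$, that is, the sum of a coercive form and a weakly continuous one. We use two standard properties of such forms [17]:

- If unit vectors $w_\nu$ converge weakly to $w$ and $\limsup Q(w_\nu)\le0$, then $w\ne0$ and $Q(w)\le0$.
- The operator of a nondegenerate Legendre form has a bounded inverse.

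**Proposition 4.1** *Let $(x_\nu,u_\nu)\neq\hat{\mathcal T}$ be admissible, with $x_\nu\to\hat x$ uniformly and $g(x_{\nu,b})-g(\hat x_b)\le o(\gamma_\nu^2)$. Then every weak limit point $w$ of $w_\nu/\gamma_\nu$ satisfies $w\in\mathcal C\setminus\{0\}$ and $Q(w)\le0$. Consequently, if $Q$ is positive definite on $\mathcal C$, then $\hat{\mathcal T}$ is a strong local minimizer with quadratic growth.*

*Proof* Pass to a subsequence converging weakly to $w$. On a compact interval disjoint from $\Theta_k$, we have $\int|v_{\nu,k}|=O(\gamma_\nu^2)$. Hence $y_{\nu,k}/\gamma_\nu$ converges uniformly to a constant there. Together with Lemma 4.1(b), this gives $w\in\mathcal C$.

Let $i\in\mathcal B$ and $k=k(i)$. For small $\varepsilon>0$, let $m_-$ and $m_+$ be the integrals of $|v_{\nu,k}|$ over $[\hat t_i-\varepsilon,\hat t_i]$ and $[\hat t_i,\hat t_i+\varepsilon]$. Since $|v_{\nu,k}|\le|[\hat u_k]^i|$, moving these masses as close to $\hat t_i$ as possible gives

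$$
\int_{\hat t_i-\varepsilon}^{\hat t_i+\varepsilon}\sigma_kv_{\nu,k}\,dt\ \ge\ \frac{|\dot\sigma_k(\hat t_i)|-C\varepsilon}{2|[\hat u_k]^i|}\,(m_-^2+m_+^2).
$$

Thus $m_\pm=O(\gamma_\nu)$. It follows that $y_{\nu,k}/\gamma_\nu$ is bounded near $\hat t_i$ and converges there in $L^2$. The variation $v_{\nu,k}$ has opposite signs on the two sides of $\hat t_i$, so $|m_+-m_-|/\gamma_\nu\to|[y_k]^i|$. Using $(m_+-m_-)^2\le m_+^2+m_-^2$ and letting $\varepsilon\to0$, we obtain

$$
\liminf\,2s_\nu/\gamma_\nu^2\ \ge\ Q(w)-\Omega(w). \tag{13}
$$

Put $e_\nu=y_\nu/\gamma_\nu-y$. We have shown that $e_{\nu,k}\to0$ in $L^2$ outside any neighborhood of the singular arcs of $\hat u_k$. One of the sets $S_i,S_{i+1}$ contains the other, so the block of $R$ indexed by $S_i\cup S_{i+1}$ is positive definite near $\hat t_i$. Hence $\int e_\nu^TRe_\nu\,dt\ge c\|e_\nu\|_2^2+o(1)$ with $c>0$. Since $l=g$ on admissible pairs, Lemma 4.1 yields

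$$
\limsup\big(2s_\nu/\gamma_\nu^2+\Omega(w)+c\|e_\nu\|_2^2\big)\le0 .
$$

With (13), this gives $Q(w)\le0$. If $w=0$, it gives $s_\nu/\gamma_\nu^2\to0$ and $\|w_\nu\|/\gamma_\nu\to0$, contrary to the definition of $\gamma_\nu$.

If $Q$ is positive definite on $\mathcal C$, we conclude that $g(x_b)-g(\hat x_b)\ge c\gamma^2$ near $\hat x$ for some $c>0$. The last assertion follows from $\|\int_0^\cdot v\|_2\le\|y\|_2+Cs=O(\gamma)$. □

### 4.3 Directions of the Induced Problem

Fix a time $\tau$ interior to some $J_i$, and a value $\omega\in U$ that agrees with $\hat u(\tau)$ in the bang components. We modify the induced law by using $\omega$ on $[\tau,\tau+\varepsilon]$. This defines functions $\mathcal L(z,\varepsilon)$ and $\Phi(z,\varepsilon)$, which are smooth for small $\varepsilon\ge0$.

For $\bar z=(\bar x_0,\bar t_1,\dots,\bar t_d)$ and $\bar\varepsilon\ge0$, define $w(\bar z,\bar\varepsilon)=(\bar x_0,y)\in\mathcal X$ by

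$$
\dot y=K\bar x-\sum_{i=1}^d\bar t_i[\hat u]^i\delta_{\hat t_i}+\bar\varepsilon\,(\omega-\hat u(\tau))\,\delta_\tau, \tag{14}
$$

where $\delta_t$ is the Dirac measure at $t$. The map $\bar z\mapsto w(\bar z):=w(\bar z,0)$ is linear and injective. We denote its range by $\mathcal Z$.

**Lemma 4.2** *Let $z_\theta=\hat z+\theta\bar z+o(\theta)$ as $\theta\downarrow0$, and let $w=w(\bar z,\bar\varepsilon)$. Then*

$$
\mathcal L(z_\theta,\theta\bar\varepsilon)=\mathcal L(\hat z)+\tfrac12\theta^2Q(w)+o(\theta^2),\qquad \Phi(z_\theta,\theta\bar\varepsilon)=\theta\,\phi'\bar x_b+o(\theta).
$$

*In particular, the second condition in (4) says that $Q$ is positive definite on $\mathcal Z\cap\mathcal C$. If $\operatorname{rank}\Phi_z=r$, $w\in\mathcal C$ and $Q(w)<0$, then the insertion of $\omega$ at $\tau$ improves $\hat{\mathcal T}$.*

*Proof* For small $\theta$ the controls take values in $U$, by Assumption 2.1. Outside intervals of length $O(\theta)$ at $\tau$ and at the $\hat t_i$, the control variation is $K(x-\hat x)+O(\theta^2)$. Its integrals over these intervals are $\theta$ times the atoms in (14), up to $o(\theta)$. Hence $w_\theta/\theta\to w$ in $\mathcal W$.

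At a junction, $\sigma_{k(i)}(t)=O(|t-\hat t_i|^2)$. Therefore

$$
2s_\theta/\theta^2\to\sum_{i\in\mathcal B}|\dot\sigma_{k(i)}(\hat t_i)|\,|[\hat u_{k(i)}]^i|\,\bar t_i^{\,2}=Q(w)-\Omega(w).
$$

The expansions now follow from Lemma 4.1. Under the hypotheses of the last assertion, the implicit function theorem allows us to choose $z_\theta$ with $\Phi(z_\theta,\theta\bar\varepsilon)=0$. The cost then equals $\mathcal L$, which is below $g(\hat x_b)$ for small $\theta>0$. □

## 5 Optimality in the Class of All Admissible Controls

In this section the feedback is consistent.

### 5.1 Splitting of the Second Variation

We construct the directions that the induced problem misses. Let

$$
\mathcal H=\{\eta\in H_0^1(0,t_f;\mathbb R^m):\ \eta_k=0\text{ on }J_i\text{ whenever }k\notin S_i\}.
$$

For $\eta\in\mathcal H$, put

$$
\alpha=-\dot\eta-b^T\eta,\qquad w_\eta=\Big(0,\ \alpha+\int_0^\cdot a^T\eta\,dt\Big)\in\mathcal X,\qquad q(\eta)=Q(w_\eta).
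$$

**Proposition 5.1** *The direction $w_\eta$ lies in $\mathcal C$, and its state variation is $P\eta+B\alpha$. For every $w'\in\mathcal X$,*

$$
Q(w_\eta,w')=\langle\dot y'-K\bar x',R^T\eta\rangle:=-\int_0^{t_f}\Big(\frac d{dt}(\eta^TR)\,y'+\eta^TRK\bar x'\Big)dt. \tag{15}
$$

*Moreover, let $O\subset(0,t_f)$ be a finite union of open intervals. Then $w'$ is $Q$-orthogonal to all $w_\eta$ with $\operatorname{supp}\eta\subset O$ if and only if there are numbers $\bar t_i$ such that*

$$
\dot y'=K\bar x'-\sum_i\bar t_i[\hat u]^i\delta_{\hat t_i}\qquad\text{on }O. \tag{16}
$$

*In particular, $\mathcal Z$ is the $Q$-orthogonal complement of $\{w_\eta:\eta\in\mathcal H\}$ in $\mathcal X$.*

*Proof* The $k$th row of $R$ is Lipschitz on $V_k$, so $R^T\eta\in H_0^1$. The first two assertions and (15) are preserved under limits in $\mathcal H$. We may therefore assume that each $\eta_k$ is smooth and supported in the interior of the maximal singular arcs of $\hat u_k$.

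Let $\zeta=\sum_k(\eta_k\vec\pi_k+\alpha_k\vec\sigma_k)$. This function vanishes near $0$ and $t_f$. By (7),

$$
\nabla\zeta=\sum_k\dot y_k\vec\sigma_k-(0,\eta^TRK),
$$

where $y$ belongs to $w_\eta$. The state component shows that $\bar x=P\eta+B\alpha$, and hence that $w_\eta\in\mathcal C$.

By (2) and commutation, $D\sigma_j\,\zeta=(\eta^TR)_j$ on $V_j$. Thus (12) gives

$$
\Omega(w_\eta,w')=\int_0^{t_f}\eta^TR\,(v'-K\bar x')\,dt
$$

for Lipschitz $w'\in\mathcal W$. We integrate by parts and extend by continuity to all $w'$. Since $w_\eta$ has $[y_{k(i)}]^i=0$ for $i\in\mathcal B$, this proves (15).

In the interior of $J_i$, the bang components of $\dot y'-K\bar x'$ vanish. The block of $R$ indexed by $S_i$ is smooth and invertible there. So orthogonality to all $w_\eta$ with $\eta$ supported in $O\cap\operatorname{int}J_i$ is equivalent to $\dot y'=K\bar x'$ on that set.

When this holds for all $i$, the function $y'$ has one-sided limits at the switching times in $O$, and (15) reduces to $\sum_i\eta(\hat t_i)^TR(\hat t_i)[y']^i$. Here $\eta(\hat t_i)$ is an arbitrary vector supported on $S_i\cap S_{i+1}$, while $[y']^i$ is supported on $(S_i\cap S_{i+1})\cup\{k(i)\}$. Lemma 2.1 gives the equivalence with (16). □

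Taking $w'=w_\eta$ in (15), we find

$$
q(\eta)=\int_0^{t_f}\Big(-\frac d{dt}(\eta^TR)\,\alpha+\eta^TR\big(a^T\eta-K(P\eta+B\alpha)\big)\Big)dt. \tag{17}
$$

The leading term of the integrand is $\dot\eta^TR\dot\eta$. The remaining terms are bilinear in $(\eta,\dot\eta)$ or quadratic in $\eta$, with bounded coefficients. Hence $q$ is a Legendre form on $\mathcal H$.

Let $\mathcal H_\tau$ consist of the $\eta\in\mathcal H$ that vanish on $[\tau,t_f]$. For $w'=w_\eta$, equation (16) is the second equation in (8), together with the jump rule of Definition 3.3. Therefore

$$
\tau\text{ is conjugate}\iff q\text{ is degenerate on }\mathcal H_\tau. \tag{18}
$$

**Corollary 5.1** *If (4) holds, then $q$ is nondegenerate on $\mathcal H$. Every $w\in\mathcal C$ has a unique representation $w=w(\bar z)+w_\eta$ with $\bar z\in\ker\Phi_z$ and $\eta\in\mathcal H$, and*

$$
Q(w)=\bar z^T\mathcal L_{zz}\bar z+q(\eta). \tag{19}
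$$

*Proof* Let $\eta$ lie in the kernel of $q$. By Proposition 5.1, $w_\eta\in\mathcal Z\cap\mathcal C$. Since $Q(w_\eta)=0$, condition (4) gives $w_\eta=0$. Thus $(\eta,\alpha)$ solves (8) without jumps. It vanishes on $J_1$, so $\eta=0$.

Given $w\in\mathcal C$, there is consequently a unique $\eta$ with $q(\eta,\eta')=Q(w,w_{\eta'})$ for all $\eta'\in\mathcal H$. By Proposition 5.1, this equation is equivalent to $w-w_\eta\in\mathcal Z$. Orthogonality and Lemma 4.2 give (19). □

### 5.2 Negative Directions with One Corner

The following lemma is stated abstractly because it is used again in Sect. 6.2. On an interval $[0,T]$, consider $L^2$ functions $\psi$ whose number of components may change at finitely many times. Put

$$
\xi(t)=\int_0^t\Gamma\psi\,ds,\qquad q(\psi)=\int_0^T\big(\psi^TR\psi+2\psi^TM_1\xi+\xi^TM_2\xi\big)dt. \tag{20}
$$

All coefficients are bounded and measurable, $R$ and $M_2$ are symmetric, and $R$ is uniformly positive definite. Let $\mathcal H=\{\psi:\xi(T)=0\}$ and $\mathcal H_\tau=\{\psi\in\mathcal H:\psi=0\text{ on }[\tau,T]\}$.

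The form (17) is of this type. Take for $\psi$ the singular components of $\dot\eta$, and give $\xi$ one entry $1_I\eta_k$ for each maximal singular arc $I$ of each $\hat u_k$. The two meanings of $\mathcal H$ and $\mathcal H_\tau$ then agree.

**Lemma 5.1** *Suppose that $q$ is not positive definite on $\mathcal H$.*

(a) *The form $q$ is degenerate on $\mathcal H_{\tau_0}$ for some $\tau_0\in(0,T]$.*

(b) *If $q$ is nondegenerate on $\mathcal H$, then for every $\tau$ in some nonempty open interval there is $\psi\in\mathcal H$ such that $q(\psi)<0$, and $q(\psi,\psi')=0$ for all $\psi'\in\mathcal H$ with $\xi'(\tau)=0$.*

*Proof* (a) Let $\tau_0$ be the infimum of the times $\tau$ for which $q$ is not positive definite on $\mathcal H_\tau$. Taking a weak limit of unit vectors with $q\le0$, we obtain $\psi^0\in\mathcal H_{\tau_0}\setminus\{0\}$ with $q(\psi^0)\le0$.

A dense linear subspace meets a closed subspace of finite codimension in a dense subset of the latter. Hence $\bigcup_{\tau<\tau_0}\mathcal H_\tau$ is dense in $\mathcal H_{\tau_0}$, and $q\ge0$ on $\mathcal H_{\tau_0}$. So $\psi^0$ lies in the kernel of $q$ on this space.

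(b) There is a multiplier $p$ such that

$$
q(\psi^0,\psi')=p^T\xi'(\tau_0) \tag{21}
$$

for all $\psi'\in L^2$ supported in $[0,\tau_0]$. Since $\psi^0$ and $\xi^0$ vanish after $\tau_0$, equation (21) holds for all $\psi'\in L^2$. Written pointwise, it reads

$$
R\psi^0+M_1\xi^0+\Gamma^T\!\int_t^{\tau_0}(M_1^T\psi^0+M_2\xi^0)\,ds=\Gamma^Tp\qquad\text{for a.e. }t<\tau_0 .
$$

Because $\xi^0(\tau_0)=0$, it follows that

$$
|R\psi^0-\Gamma^Tp|(t)\le C\int_t^{\tau_0}|\psi^0|\,ds. \tag{22}
$$

For $\tau<\tau_0$, put $\kappa=\int_\tau^{\tau_0}(\psi^0)^TR\psi^0\,dt$. The minimality of $\tau_0$ implies $\kappa>0$. By (22), as $\tau\uparrow\tau_0$,

$$
\Lambda(\psi'):=p^T\big(\xi'(\tau)-\xi'(\tau_0)\big)=-\int_\tau^{\tau_0}(\psi^0)^TR\psi'\,dt+o(\sqrt\kappa)\,\|\psi'\|_2 .
$$

Let $\psi^1\in\mathcal H$ solve $q(\psi^1,\cdot)=\Lambda$ on $\mathcal H$. The functionals $\Lambda/\sqrt\kappa$ are bounded and have shrinking supports, so they converge weakly to zero. By nondegeneracy, so does $\psi^1/\sqrt\kappa$. Hence $q(\psi^1)=\int(\psi^1)^TR\psi^1dt+o(\kappa)$. Completing the square gives

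$$
q(\psi^1)=2\Lambda(\psi^1)-q(\psi^1)
=-2\int_\tau^{\tau_0}(\psi^0)^TR\psi^1dt-\int_0^T(\psi^1)^TR\psi^1dt+o(\kappa)\le\kappa+o(\kappa).
$$

Now put $\psi=\psi^0+\psi^1$. By (21), $q(\psi,\psi')=p^T\xi'(\tau)$ for all $\psi'\in\mathcal H$. Finally,

$$
q(\psi)=2\Lambda(\psi^0)+q(\psi^1)\le-\kappa+o(\kappa),
$$

which is negative for all $\tau<\tau_0$ sufficiently close to $\tau_0$. □

### 5.3 Main Result

**Theorem 5.1** *Let $\hat{\mathcal T}$ be a regular extremal with a consistent feedback, and let the SSC (4) hold in the induced problem. Then the following statements are equivalent.*

(a) *$\hat{\mathcal T}$ is a strong local minimizer of (1) with quadratic growth.*

(b) *$\hat{\mathcal T}$ is a minimizer among the admissible pairs for which $|x(0)-\hat x(0)|+\|u-\hat u\|_1$ is sufficiently small.*

(c) *$\hat{\mathcal T}$ cannot be improved by one inserted arc.*

(d) *There is no conjugate time in $(0,t_f]$.*

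*If these statements fail, the improving arc can be inserted at a fixed time inside a singular arc, with a fixed constant control value. It is a bang arc if only one component is singular at that time.*

*Proof* The implications (a)⇒(b)⇒(c) are immediate.

Assume (d). By (18) and Lemma 5.1(a), $q$ is positive definite. By (4) and (19), $Q$ is positive definite on $\mathcal C$. Proposition 4.1 gives (a).

Assume that (d) fails. Then $q$ is not positive definite, by (18), but it is nondegenerate, by Corollary 5.1. Lemma 5.1(b) provides a time $\tau$ interior to some $J_i$ and a function $\eta$ with $q(\eta)<0$ that is $q$-orthogonal to all $\eta'$ vanishing at $\tau$.

By Proposition 5.1, $w_\eta$ satisfies (16) on $(0,t_f)\setminus\{\tau\}$. Let $e$ be the jump of its component $y$ at $\tau$. This vector is supported on $S_i$. It is nonzero, since otherwise (15) would give $q(\eta)=0$.

Choose $\bar\varepsilon>0$ such that $\omega=\hat u(\tau)+e/\bar\varepsilon$ lies in $U$ and has a component $k\in S_i$ at a bound. Then $w_\eta=w(\bar z,\bar\varepsilon)$ for some $\bar z$. Since $w_\eta\in\mathcal C$ and $Q(w_\eta)<0$, Lemma 4.2 shows that (c) fails in the stated way. □

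**Remark 5.1** Under the rank condition in (4), statement (a) itself implies SSC. To see this, apply the growth inequality along the feasible curves of Lemma 4.2. Thus, for a regular extremal with a consistent feedback and $\operatorname{rank}\Phi_z=r$, strong local optimality with quadratic growth is *equivalent* to SSC together with the absence of conjugate times.

For a scalar control with $f_1,P_1$ independent on the singular arcs, the resulting procedure is as follows.

Step 1: Eliminate the adjoint from the singular control and solve the induced problem.
Step 2: Check the minimum principle and Assumptions 2.1–2.5.
Step 3: Compute the first-order variational derivatives and check (4).
Step 4: Check (9) with the derivatives from Step 3.

Step 4 requires no further differential equation to be solved. If Steps 2 and 3 succeed, it either proves or disproves local optimality.

## 6 Controls without a Consistent Feedback

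### 6.1 Inconsistent Feedbacks

Without consistency, no fixed number of inserted arcs gives a valid test.

**Theorem 6.1** *Let $\hat{\mathcal T}$ be regular, let $S_i=\{k\}$, and suppose that $u^i$ is not consistent at an interior time $t_*$ of $J_i$. Let $N\ge0$. Then there is a problem on an interval around $t_*$, with the same dynamics and control set and without endpoint constraints, that has a regular extremal with the following properties.*

(a) *Its $k$th control is bang-singular-bang, and its singular arc is a piece of the given one.*

(b) *With the feedback $u^i$, it satisfies (4) and cannot be improved by $N$ inserted arcs.*

(c) *It is not a local minimizer, even with respect to uniformly small variations of state and control.*

*Proof* *Step 1: the extremal.* Keep the given extremal on $[t_*-\theta,t_*+\theta]$. Extend the state and adjoint to $[t_-,t_+]=[t_*-2\theta,t_*+2\theta]$ with $u_k=u_k^{\max}$, leaving the other controls unchanged.

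For small $\theta$, the value of $\ddot\sigma_k$ on the new arcs is close to $-R_{kk}(t_*)(u_k^{\max}-\hat u_k(t_*))<0$. Hence $\sigma_k<0$ on these arcs, except at the junctions. The other switching functions keep their signs. We obtain a regular extremal, again denoted by $\hat{\mathcal T}$, for every cost

$$
g(x_b)=-\lambda(t_-)x_0+\lambda(t_+)x_f+\tfrac12M(x_b-\hat x_b),
$$

where $M$ is a quadratic form. Here $\mathcal C=\mathcal X$ and $Q(w)=Q_0(w)+M(\bar x_b)$, with $Q_0$ independent of $M$.

*Step 2: coercivity for fixed endpoints.* Let $\mathcal X_0=\{w\in\mathcal X:\bar x_b=0\}$. On this space, (10) and $f_k\ne0$ give

$$
\|\bar\xi\|_\infty+|y_k(t_+)|\le C\|y_k\|_1\le C'\sqrt\theta\,\|y_k\|_2 .
$$

Substituting (10) into $\Omega$ and integrating by parts gives Goh's formula

$$
Q_0(w)=\int_{t_-}^{t_+}\big(R_{kk}y_k^2+O(|\bar\xi||y_k|+|\bar\xi|^2)\big)dt+O\big(|y_k(t_+)|^2+|\bar\xi(t_+)|^2\big).
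$$

The constants are independent of small $\theta$. We can therefore fix $\theta$ so that $Q_0$ is coercive on $\mathcal X_0$. Then $\mathcal X=\mathcal X_0\oplus\mathcal J$, where $\mathcal J$ is the $Q_0$-orthogonal complement of $\mathcal X_0$. The map $w\mapsto\bar x_b$ is injective on $\mathcal J$.

*Step 3: a direction that violates the feedback.* By inconsistency, there is $\zeta_*$ with $D\sigma_k\,\zeta_*=D\pi_k\,\zeta_*=0$ and $DE_k\,\zeta_*\ne0$ at $t_*$. Solve

$$
\nabla\zeta=v_k\vec\sigma_k,\qquad \zeta(t_*)=\zeta_*,
$$

with $v_k=R_{kk}^{-1}D\chi_k\,\zeta$ on the singular arc and $v_k=0$ elsewhere. This defines a Lipschitz element $w_*\in\mathcal X$.

By (3), $D\sigma_k\,\zeta=0$ on the singular arc. There are no bang-bang times, so Lipschitz elements are dense in $\mathcal X$. Hence (12) shows that $w_*\in\mathcal J$. On the other hand,

$$
v_k-(K\bar x)_k=R_{kk}^{-1}DE_k\,\zeta\ne0\qquad\text{near }t_*. \tag{23}
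$$

*Step 4: the cost.* Choose $M$ so that the restriction of $Q$ to $\mathcal J$ is positive semidefinite with kernel $\mathbb Rw_*$. Then $Q$ has the same properties on $\mathcal X$.

Let $\mathcal Z_N$ be the cone of all $w\in\mathcal X$ that satisfy $\dot y=K\bar x$ away from the junctions and at most $N$ further points. It is weakly sequentially closed, since the exceptional points converge along a subsequence. By (23), it meets $\mathbb Rw_*$ only in zero. The Legendre property therefore gives $Q(w)\ge c\|w\|^2$ on $\mathcal Z_N$ for some $c>0$.

Subtract a small positive multiple of $|\cdot|^2$ from $M$. Then $Q$ remains positive on $\mathcal Z_N\setminus\{0\}$, but $Q(w_*)<0$. Small multiples of the variation $w_*$ are admissible and lower the cost, which proves (c). Since $\mathcal Z\subset\mathcal Z_N$, condition (4) holds.

Finally, suppose that a sequence of trajectories with $N$ inserted arcs improves $\hat{\mathcal T}$. Along a subsequence, the inserted intervals shrink to at most $N$ points. On compact intervals avoiding these points and the junctions, $v_\nu=K(x_\nu-\hat x)+o(|x_\nu-\hat x|)$. By Lemma 4.1(b), every weak limit point of $w_\nu/\gamma_\nu$ lies in $\mathcal Z_N$. This contradicts Proposition 4.1. □

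### 6.2 Singular Controls Depending on the Adjoint

Let $m=1$. By Assumption 2.4, the equation $\chi_1(t,x,p,u)=0$ defines a smooth function $u^s(t,x,p)$ near each singular arc. Following the idea of [1, Sect. 3.4] and [4], we use on each singular arc the law

$$
u=u^s(t,x,p),\qquad \dot p=-p\,f_x(t,x,u). \tag{24}
$$

The initial value of $p$ on each singular arc is appended to $z$. Its reference value is the value of $\lambda$ at the entry time. We call the result the *extended induced problem*.

A direction $\bar z$ is *idle* if it changes only these initial values and satisfies $x_z(\cdot,\hat z)\bar z\equiv0$. Rescaling $p$ is an example. By SSC for the extended problem we mean (4), with positivity required only for directions that are not idle.

An *insertion with restart* is a bang arc, possibly of length zero, inserted into a singular arc. After it, (24) is resumed with a new free value of $p$.

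**Theorem 6.2** *Let $m=1$, and let $\hat{\mathcal T}$ be a regular extremal satisfying SSC in the extended induced problem. Then exactly one of the following holds: $\hat{\mathcal T}$ is a strong local minimizer with quadratic growth, or $\hat{\mathcal T}$ can be improved by one insertion with restart.*

*Proof* The linearization of the state equation under (24) is

$$
\nabla\zeta=\dot y\,\vec\sigma_1,\qquad R\,\dot y=D\chi_1\,\zeta. \tag{25}
$$

Lemma 4.2 holds with the same proof when $\dot y=K\bar x$ is replaced by (25) on the singular arcs. The space $\mathcal Z$ now consists of all $w\in\mathcal X$ that satisfy (25), for some $\bar\lambda$, in the interior of each singular arc. Since $w(\bar z)=0$ exactly for idle $\bar z$, the form $Q$ is positive definite on $\mathcal Z\cap\mathcal C$. An insertion with restart at $\tau$ allows, in addition, arbitrary jumps of $y$ and $\bar\lambda$ at $\tau$. The sign of the jump of $y$ determines which bound is inserted.

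*Variations on one arc.* On a singular arc $J$, choose a smooth row $\beta(t)$ with $\beta f_1=1$, and a smooth $(n-1)\times n$ matrix $L(t)$ with kernel $\mathbb Rf_1$. Use the coordinates $\psi=\beta\bar x$ and $\xi=L\bar x$. After multiplying $L$ by the inverse of a fundamental matrix, the linearized state equation becomes

$$
\dot\xi=\Gamma\psi,\qquad \dot\psi=(\dot\beta+\beta A)\bar x+\dot y .
$$

Let $\mathcal H_J=\{\psi\in L^2(J):\int_J\Gamma\psi\,dt=0\}$. For $\psi\in\mathcal H_J$, let $\xi$ start from zero, and extend $\psi$ and $\bar x$ by zero outside $J$. Put

$$
w^\psi=\Big(0,\ \psi-\int_0^\cdot(\dot\beta+\beta A)\bar x\,dt\Big).
$$

The map $\psi\mapsto w^\psi$ is bounded and injective, with values in $\mathcal C$.

Smooth $\psi$ with compact support in $\operatorname{int}J$ are dense in $\mathcal H_J$. For these, integration by parts shows that $q_J(\psi)=Q(w^\psi)$ has the form (20). Its leading coefficient is $R$, by Lemma 4.1(a). The formula extends to $\mathcal H_J$ by continuity. Variations belonging to different arcs are $Q$-orthogonal.

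*Orthogonality implies (25).* Let $O\subset J$ be an open interval. Suppose that $w\in\mathcal X$ is orthogonal to all $w^\psi$ whose state variation is compactly supported in $O$. Choose $\bar\lambda$ with $\nabla\zeta=\dot y\,\vec\sigma_1$, and let $Y$ be a fundamental matrix of $A$. By (12),

$$
\int_Ov'\,D\sigma_1\,\zeta\,dt=0\qquad\text{for all }v'\in C_c^\infty(O)\text{ with }\int_OY^{-1}f_1v'\,dt=0 .
$$

Hence $D\sigma_1\,\zeta=-\mu Y^{-1}f_1$ on $O$ for a constant row $\mu$. Adding the homogeneous solution $\mu Y^{-1}$ to $\bar\lambda$ makes $D\sigma_1\,\zeta$ vanish on $O$. Then (3), read in the sense of distributions, gives (25) on $O$.

*Conclusion.* Every direction orthogonal to all the $w^\psi$ thus lies in $\mathcal Z$. If $\psi$ is in the kernel of $q_J$, then $w^\psi\in\mathcal Z\cap\mathcal C$ and $Q(w^\psi)=0$, so $\psi=0$. Hence every $q_J$ is nondegenerate. As in Corollary 5.1, each element of $\mathcal C$ is an orthogonal sum of an element of $\mathcal Z\cap\mathcal C$ and of one $w^\psi$ for each singular arc.

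If all $q_J$ are positive definite, Proposition 4.1 gives the first alternative. Otherwise Lemma 5.1(b) gives a direction $w^\psi\in\mathcal C$ with $Q(w^\psi)<0$ that satisfies (25) on both sides of one time $\tau\in\operatorname{int}J$. Lemma 4.2 then gives the second alternative. The two alternatives exclude each other. □

## 7 Examples

### 7.1 SSC Alone Are Not Sufficient

Let $t_f=2+3\pi/2$ and consider

$$
\begin{aligned}
\min\quad&\Big(x_3+\tfrac16x_1-\tfrac{13}{24}x_2+(x_1-\tfrac12)^2+(x_2-1)^2\Big)(t_f),\\
\text{s.t.}\quad&\dot x_1=x_2,\qquad \dot x_2=u,\qquad \dot x_3=\tfrac12(x_2^2-x_1^2),\\
&x(0)=(\tfrac12,-1,0),\qquad |u|\le1 .
\end{aligned}
$$

Take $\hat t_1=1$ and $\hat t_2=1+3\pi/2$, with $\hat u=0$ between these times and $\hat u=1$ elsewhere. We have $\lambda_3=1$ throughout, and $x_1=x_2=\lambda_1=\lambda_2=0$ on the singular arc. On each bang arc, with $\theta=t-\hat t_i$ measured from the adjacent junction,

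$$
x_1=\theta^2/2,\qquad x_2=\theta,\qquad \lambda_1=\theta^3/6,\qquad \sigma=\lambda_2=-\theta^2/2-\theta^4/24 .
$$

The transversality conditions hold and $R=1$, so the extremal is regular. Since $\chi=-\lambda_3(x_1+u)$, the feedback $u=-x_1$ is consistent.

The second variation is

$$
Q=\int_0^{t_f}(\bar x_2^2-\bar x_1^2)\,dt+2\bar x_1(t_f)^2+2\bar x_2(t_f)^2 .
$$

A variation of the switching times gives $(\bar x_1,\bar x_2)=\bar t_1(\sin(t-1),\cos(t-1))$ on the singular arc, and $(-\bar t_1-\theta\bar t_2,-\bar t_2)$ on the last arc. The Hessian with respect to $(t_1,t_2)$ is therefore

$$
\begin{pmatrix}1&3/2\\3/2&14/3\end{pmatrix}.
$$

It is positive definite, so (4) holds. However, $x_{t_1}$ is parallel to $f_1=(0,1,0)^T$ at $t=1+\pi<\hat t_2$. By Theorem 5.1, the extremal is not locally optimal, and one inserted bang arc improves it.

### 7.2 Van der Pol Oscillator

The problem in [1, Sect. 5.1] is to minimize $x_3(4)$ subject to $|u|\le1$, $x(0)=(0,1,0)$ and

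$$
\dot x_1=x_2,\qquad \dot x_2=-x_1+x_2(1-x_1^2)+u,\qquad \dot x_3=\tfrac12(x_1^2+x_2^2).
$$

The computed control is bang-bang-singular, a structure also covered by the coercivity conditions of [8]. Here $f_1=(0,1,0)^T$, $P_1=-(1,1-x_1^2,x_2)^T$ and $R=1$. The cost does not depend on $x_2(4)$, so Assumption 2.5 holds.

Elimination of the adjoint gives $u=2x_1-x_2(1-x_1^2)$. On the singular arc, the closed loop is then $\dot x_1=x_2$, $\dot x_2=x_1$. The first component of $x_{t_2}$ is $-[\hat u]^2\sinh(t-\hat t_2)$, so (9) holds for a singular arc of any length. For a regular extremal of this problem, SSC therefore imply strong local optimality with quadratic growth.

### 7.3 Goddard Problem

The Goddard problem belongs to a class in which conjugate times cannot occur.

**Corollary 7.1** *Let $n=3$ and $m=1$, and let the dynamics be autonomous. Let $\hat{\mathcal T}$ be a regular extremal with $H\equiv0$, as is the case when $t_f$ is free and does not enter $g$ or $\phi$. Suppose that each of the pairs $(f_1,f_0)$ and $(f_1,P_1)$ is linearly independent on the singular arcs. Then the feedback*

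$$
u=-\frac{\det(f_1,P_1,[f_0,P_1])}{\det(f_1,P_1,[f_1,P_1])} \tag{26}
$$

*is consistent, and SSC for the induced problem imply strong local optimality with quadratic growth.*

*Proof* The equations $\sigma_1=\pi_1=0$ determine $\lambda$ up to a factor. Thus (26) results from eliminating the adjoint, and its denominator is nonzero because $R>0$.

On a singular arc, $\lambda\ne0$ annihilates $f_1$, $P_1$ and $\dot{\hat x}$. Hence $\dot{\hat x}=P_1\eta^0+f_1\alpha^0$. The function $\eta^0$ has no zero, since $f_0$ and $f_1$ are independent. The closed loop is autonomous, so $\dot{\hat x}$ solves the differential equation in (5), and $(\eta^0,\alpha^0)$ solves (8).

A nonzero solution $(\eta,\alpha)$ with $\eta=0$ at the entry time is independent of $(\eta^0,\alpha^0)$. Therefore

$$
\frac d{dt}\Big(\frac\eta{\eta^0}\Big)=\frac{\eta\alpha^0-\alpha\eta^0}{(\eta^0)^2}
$$

never vanishes, and $\eta$ has no second zero on the arc. Now apply Theorem 5.1, together with Remark 3.1 if $t_f$ is free. □

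In the Goddard problem of [1, Sect. 5.2], the states are height, velocity and mass, and the final time is free. The height component of $f_1$ is zero. That of $f_0$ is the velocity, and that of $P_1$ is minus the exhaust speed divided by the mass. Both independence conditions thus hold wherever the rocket climbs. For a regular extremal of this kind with the feedback (26), the Hessian test of [1] is by itself a sufficient condition among all admissible controls.

For the problems of Sects. 7.2 and 7.3, positive definite Hessians are reported in [1]. We have not recomputed these numerical results.

## 8 Conclusions

For regular extremals with a consistent feedback, the Hessian of the induced problem omits exactly one part of the second variation, the Dirichlet form (17). When SSC hold, the sign of this form decides local optimality, and one inserted arc detects a failure. Under the independence condition of Proposition 3.1, the sign can be read from the first-order variational derivatives that are already needed for SSC.

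Consistency cannot be replaced by any fixed number of additional arcs. For scalar controls, the adjoint-dependent law with one restart gives a valid test whether or not a consistent state feedback exists.

Our results do not cover singular arcs of higher order, state constraints, simultaneous changes of mode, or noncommuting control fields whose switching functions have a common zero.
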